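# The Memory Cost of Poisson Subspace Tracking

Claude

*Autonomous unpublished manuscript*

***Abstract*—Under Gaussian noise, the maximum likelihood subspace of a data stream can be computed from a matrix of fixed size. Wang and Chi observed that the Poisson likelihood offers no such summary, and proposed a memory-limited substitute without a guarantee. We prove that, for recovering the subspace, no substitute can work in general. There are i.i.d., fully observed, correctly specified Poisson streams of length $T$, with dimension and rank $O(\log T)$, on which maximum likelihood recovers the subspace, while any algorithm that does so in a constant number of passes needs $T/\mathrm{polylog}\,T$ bits. With polylogarithmic memory, nearly $T^2$ samples are needed. We then show that the rate vectors can be tracked with little memory. For every fixed rank, a one-pass algorithm with nearly linear memory and time per frame attains the minimax Hellinger loss up to logarithmic factors. It allows arbitrary coefficients, abrupt changes and missing entries, and needs no eigengap, incoherence or lower bound on the rates.**

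***Index Terms*—Poisson data, subspace tracking, streaming algorithms, memory-sample tradeoff, Hellinger loss.**

## I. Introduction

Photon counts, word counts and traffic counts arrive as long streams of high-dimensional vectors, whose Poisson rates often lie in a low-dimensional subspace. One would like to estimate the subspace and the rates without storing the stream.

Under Gaussian noise this is possible. The maximum likelihood subspace is a function of the second-moment matrix. Methods related to Oja's rule [2] reduce the memory further, to linear in the dimension, both for i.i.d. data [3] and for adversarial sequences [4], [5].

The theory for low-rank Poisson models is mostly a batch theory. Likelihood-based guarantees either bound the rates away from zero [6] or search an exponentially large set [7]. Spectral methods avoid both restrictions, but their guarantees are in the Frobenius norm [8] or the $\ell_1$ norm [9]. For an $N\times N$ matrix of fixed rank with rates in $[0,1]$, those guarantees give a Hellinger loss of order $N^{3/2}$, whereas the minimax order is $N$ up to logarithms. McRae and Davenport [8] call for bounds in such statistical distances.

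Wang and Chi [1] posed the streaming problem. Their stochastic approximation algorithm revisits all past data, so they also proposed a surrogate likelihood that needs only a few running sums. They found that the two perform similarly in experiments, and left the second unanalyzed. This raises a basic question: does the Poisson model really require memory that grows with the stream, or has the right summary just not been found?

Our first result shows that, for subspace recovery, the requirement is real. Matching maximum likelihood can take memory exponential in the rank and nearly linear in the length of the stream. This holds for i.i.d. data from the model of [1], with several passes and unlimited computation.

Our second result concerns the other goal of [1], tracking the rates. For fixed rank we give a memory-limited tracker that is minimax optimal, up to logarithms, on every interval between two changes of the subspace.

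Linear space bounds are known for preserving a Poisson regression loss at all parameter values on worst-case data [10]. They do not restrict estimation from data that follow the model. Memory-sample tradeoffs are known for planted correlations and sparse PCA [11]–[13], but for Gaussian covariance models they cannot go beyond the size of the second-moment matrix. The last step of our lower bound is the hide-and-seek argument of Shamir [11], extended to several passes in [12]. The new part is a low-rank Poisson model that contains an exponentially large hide-and-seek problem which ordinary maximum likelihood solves.

Section II states the model and Section III the lower bound. Section IV describes the tracker, Section V gives its guarantee, and Section VI concludes. All proofs are in the appendices.

*Notations:* Products, quotients, powers, positive parts and inequalities of vectors are entrywise. $\|\cdot\|$ is the Euclidean or operator norm, and $P_U$ is the orthogonal projector onto $U$. The letter $C$ denotes a large absolute constant whose value may change.

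## II. Signal Model and Problem Statement

We observe frames
$$y_t\sim\mathrm{Pois}(z_t),\qquad z_t\in[0,B]^N,\qquad t=1,\dots,T,$$
with $B\ge1$ and all entries independent given the rates. Fix $K\le N$. An interval of time is *stationary* if on it $z_t=Da_t$ for one matrix $D\in\mathbb R_+^{N\times K}$ and some coefficients $a_t\in\mathbb R_+^K$. Each entry is revealed independently with a known probability $p$.

**Subspace recovery.** Here $p=1$, $D$ is fixed, and the $a_t$ are i.i.d. A $K$-dimensional estimate $\hat U$ of the column space $U$ of $D$ has error
$$\mathrm{err}(\hat U)=\|(I-P_{\hat U})P_U\|\in[0,1].$$
Take any nonnegative $\hat D,\hat a_1,\dots,\hat a_T$ whose log-likelihood is within 1 of the supremum. We call any $K$-dimensional space containing the columns of $\hat D$ a *maximum likelihood subspace*. This is the empirical problem (9) of [1] without its penalties.

A *$q$-pass, $S$-bit algorithm* reads the stream $q$ times, keeps $S$ bits between frames, and computes its output from its final state. Its computation and randomness are unrestricted.

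**Rate tracking.** Here the $z_t$ are an arbitrary sequence fixed in advance. After frame $t$ the algorithm outputs $\hat z_t$ and incurs the Hellinger loss
$$H^2(\hat z_t,z_t)=\|\sqrt{\hat z_t}-\sqrt{z_t}\|^2,$$
which includes the missing entries.

## III. Memory Requirement of Subspace Recovery

**Theorem 1.** *Let $k$ be sufficiently large, $K=3k+5$ and $5k\le N\le2^k$. There is a finite family of i.i.d. models, with entrywise positive $D$ and all rates in $[1,2^{Ck}]$, such that the following hold whenever $2^k\le T\le4^k$.*

*(a) In every model of the family, with probability at least $0.99$, every maximum likelihood subspace satisfies*
$$\mathrm{err}(\hat U)\le C\sqrt{Nk^6\,2^k/T}.$$

*(b) If $qST\le4^k/C$, then every $q$-pass, $S$-bit algorithm has $\mathrm{err}(\hat U)\ge2/3$ with probability at least $0.4$ in some model of the family.*

Three choices of parameters show what this means.

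1. *Memory must grow with the stream.* Take $N=5k$ and $T=k^82^k$. Maximum likelihood has vanishing error, and matching it requires $qS=\Omega(T/\log^{16}T)$. The whole stream occupies $O(T\log^2T)$ bits. The Gaussian maximum likelihood subspace of the same data can be computed exactly from $O(\log^3T)$ bits.
2. *Small memory squares the sample size.* Take $N=5k$ and $qS=k^{O(1)}$. Maximum likelihood succeeds with $2^{k+o(k)}$ frames, while the algorithm needs $4^{k-o(k)}$.
3. *The rank can be far below the dimension.* Take $N=\lceil2^{k/r}\rceil$ for a fixed $r>1$, and $T=Nk^72^k$. Then $K=O(\log N)$, and matching maximum likelihood requires $qS\ge N^{r-1-o(1)}$.

In particular, no summary of size polynomial in $N$, $K$ and $\log(TB)$ preserves the accuracy of the Poisson likelihood.

The construction uses the fact that a bright component raises the noise in the rows it covers. With $O(k)$ components we create $2^k$ noise patterns. One parameter of the subspace is visible only under a pattern that makes a certain minor singular, and exactly one pattern does so. Maximum likelihood finds this pattern. An algorithm with little memory cannot monitor all the patterns at once.

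## IV. A Memory-Limited Rate Tracker

Put $L=\log(4NTB)$. The difficulty is that the correct noise weights $1/z_t$ are unknown and vary from frame to frame. The tracker therefore has several layers. Each layer uses the previous layer's estimates to group frames with similar weights, learns a subspace for each group, and halves the error bound.

### A. Independent Copies and Selection

We first split each frame by Poisson thinning [14], in a way that also absorbs the missing entries.

**Proposition 1.** *From a frame with rate $z$ one can generate $J$ independent nonnegative vectors with independent entries and mean $z/\kappa$. Here $\kappa=J$ if $p=1$, and $1\le\kappa\le2BJ^2/p$ otherwise. An entry $x$ with mean $s$ satisfies*
$$\mathrm{Var}\,x\le s,\qquad \mathbb Ee^{x}\le e^{4s},\qquad \mathbb Ee^{-x}\le e^{-s/4}.\tag{1}$$

We call these vectors *copies*. We estimate $z_t/\kappa$, which we again denote by $z_t$, and multiply by $\kappa$ at the end. All estimates are clipped to $[0,B]$.

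To choose among candidate estimates we use pairwise tests, following Birgé [15]. For candidates $g,h$, put $\varphi=(g-h)/(g+h)$ with $0/0=0$, and $\Delta(g,h)=\langle\varphi,g-h\rangle$. Given a fresh copy $x$, say that $h$ *beats* $g$ if
$$\langle\varphi,\,x-(g+h)/2\rangle\le0.$$
The rule SELECT returns a candidate $g$ minimizing $\max\{\Delta(g,h):h\text{ beats }g\}$.

### B. Learning a Subspace with Fixed Weights

Algorithm 1 runs an unnormalized Oja iteration on residuals. When the iterate becomes long, it joins the basis. Growing a basis online is an idea from [16]. Growth of the iterate serves as a certificate in [4], and determinant potentials appear in [17] and [5].

**Algorithm 1: Growing a subspace**

*Input:* at most $n$ frames, each giving three independent unbiased estimates $x^0_t,x^1_t,x^2_t$ of a vector $s_t$.

Set $\lambda=CKL(N+\sqrt{Nn})$, $m=\lceil CKL\rceil$, $V=\{0\}$ and $w=0$. For each frame:

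1. Output $V_t=V$, and let $P=I-P_V$.
2. Set $\eta_t=1/(\lambda+\|Px_t^0\|^2)$ and draw $\gamma_t\sim\mathcal N(0,I/(nN))$.
3. Update $w\leftarrow w+\eta_t\langle Px^1_t,w\rangle Px_t^2+\gamma_t$.
4. If $\|w\|\ge20$, add $w$ to $V$ and set $w=0$. After every $m$-th addition, reset $V=\{0\}$.

### C. A Refinement Layer

Define
$$d_\Lambda(u,v)=\|(u-\Lambda v)_+\|_1+\|(v-\Lambda u)_+\|_1,$$
which vanishes when $u$ and $v$ agree within a factor $\Lambda$. Step 1 below is Meyerson's online facility location rule [18]. Step 5 caps leverage scores by reweighting, as in [19]. Every use of data takes a fresh copy, eight in total. The constants $C_1,C_2,C_3$ are large and absolute.

**Algorithm 2: One layer**

*Input:* the previous layer's estimates $g_t$, and a bound $R$ on their total expected loss.

Set $G=\lceil(CL)^{K+1}\rceil$ and start with an empty list of centers. For each frame:

1. *Center.* Let $r_t$ be the least value of $d_8(g_t,u)$ over listed centers $u$, or $\infty$ if there are none. With probability $\min(1,r_tG/R)$, open the new center $u_t=g_t$; if $2G$ centers are already listed, first discard them and their stored data. If no center is opened, let $u_t$ be the minimizer.
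2. *Floor.* Take a copy $x$. Let $\delta_t$ be the least $\delta\in\{2^jL/N:j\ge0\}$ such that $\sum_ix_i/(u_{t,i}+\delta)\le C_1N$ or $\delta\ge B$. Frames with the same center and floor fill successive *cells* of capacities $1,2,4,\dots$. Let $n$ be the capacity of the current frame's cell.
3. *Weights.* Add a copy to the cell's running sum $X_t$, and put $\omega_t=u_t+\delta_t+(L+X_t)/n$. The cell stores a weight vector $c$. If the cell is new or $\omega_t\not\le C_2c$, set $c=\omega_t$ and restart the cell's instance of Algorithm 1.
4. *Subspace.* Give that instance three copies divided by $\sqrt c$. Receive $V_t$, and put $\mathcal V=\{\sqrt c\,v:v\in V_t\}$.
5. *Fit.* Start from $c'=c$. Let $\ell_i$ be the diagonal entries of the projector onto $\mathcal V/\sqrt{c'}$, and let $\mathcal B=\{i:C_3\ell_i>c_i'\}$. While $\sum_{i\in\mathcal B}\ell_i>1$, double $c'$ on $\mathcal B$ and recompute. Then take a copy $x$, and let $\hat g_t$ minimize $\sum_i(g_i-x_i)^2/c_i'$ over $g\in\mathcal V$.
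6. *Output.* Apply SELECT to $\hat g_t$ and a raw copy, both clipped.

### D. Extension to Abrupt Changes

For a window of $M\le T$ frames, put
$$R_*(M)=CKL^2M+N(CL)^{K+11}.$$
Start with a raw copy as the estimate and $R=NM$. While $R\ge R_*(M)$, append a layer and halve $R$. Each frame passes through all layers on arrival, and $J=O(L)$ copies suffice.

As in [20], we run this procedure in parallel for every $M=2^j\le T$, restarting it every $M$ frames. The runs may share their copies. The output $\hat z_t$ is SELECT applied to their current estimates, using one further copy.

## V. Performance Analysis

**Theorem 2.** *The tracker stores at most $N(CL)^{K+6}$ real numbers, and uses at most that many arithmetic and sampling operations per frame. For every rate sequence and every stationary interval $I$,*
$$\mathbb E\sum_{t\in I}H^2(\hat z_t,z_t)\le\nu\left(CKL^3|I|+N(CL)^{K+13}\right),$$
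*where $\nu=1$ if $p=1$ and $\nu=BL/p$ otherwise.*

The first term is linear in $K$. The second is a start-up cost, paid once per change of subspace. Without missing data the peak rate enters only through its logarithm, and rates may be zero. For fixed $K$ the bound is optimal up to powers of $L$, even among batch estimators.

**Proposition 2.** *Let $K\lfloor1/p\rfloor\le\min(N,T)$. For any estimator that sees the whole stream, some stationary sequence has expected total loss at least $K(N+T)/C$ if $p=1$, and at least $BK(N+T)/(Cp)$ if $p\le1/2$.*

## VI. Conclusion

We have shown that the memory growth met by Wang and Chi is a property of the Poisson model: recovering the subspace as well as maximum likelihood can require storing nearly the entire stream. At fixed rank, the rates can nevertheless be tracked near-optimally in nearly linear memory.

The results have limits. Theorem 1 uses a growing rank and a dynamic range polynomial in $T$. The memory and start-up cost in Theorem 2 are exponential in $K$. Since the theorems concern different tasks, the first does not show that this dependence is necessary in the second. We have not tested the tracker numerically.

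## Appendix A: Proof of Theorem 1

Put $\Lambda=2^{10k}$, $\beta=\Lambda^{60}$ and $\alpha=1/(100k^2)$. "With high probability" and $o(1)$ refer to $k\to\infty$, uniformly in the other parameters.

**The subspaces.** Divide the rows into $2k+3$ pairs and one remaining block. Let $E$ be the span of the indicators of these $2k+4$ blocks. Label the pairs $0$, $\mathrm I$, $\mathrm{II}$ and $(j,b)$, for $1\le j\le k$ and $b\in\{0,1\}$. For each pair let $f$, with that label, be the unit vector equal to $(1,-1)/\sqrt2$ on it.

The family is indexed by $\theta\in\{0,1\}^k$ and $v\in\{\pm1\}$. Let $U=E\oplus W$, where $W$ consists of the vectors
$$\Lambda^2c_0(f_{\rm I}+vf_{\rm II})+\sum_{j,b}\Lambda^{1-b}\big(c_j+\mathbf 1[b\ne\theta_j]c_0\big)f_{j,b}+\Big(\sum_{j=1}^kc_j\Big)f_0$$
with $c_0,\dots,c_k\in\mathbb R$. Thus $\dim U=K$.

**The noise patterns.** Each frame has a type $s$, which specifies a positive vector $\sigma_s\in E$ independent of $(\theta,v)$.

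- With probability $1/2$, $s$ is uniform in $\{0,1\}^k$. Then $\sigma_s$ is $\Lambda^3$ on pairs I and II. On pair $(j,b)$ it is $\Lambda^{1-b}$ if $b=s_j$ and $\Lambda^{3-b}$ otherwise. Elsewhere it is 1.
- With probability $1/2$, $s$ is uniform among $2k+5$ calibration types. The basic one has $\sigma_s=\Lambda^{-1}$ on pair I and 1 elsewhere. Each of the others is obtained from it by doubling $\sigma_s^2$ on one block.

Always $\Lambda^{-1}\le\sigma_s\le\Lambda^3$. Let $P_s$ be the projector onto $U/\sigma_s$. A frame of type $s$ has rate
$$z=\beta\sigma_s^2+\sqrt{\alpha\beta}\,\sigma_s\,(P_s\gamma)\in U,\tag{2}$$
where $\gamma$ is standard Gaussian conditioned on $\|\gamma\|\le\Lambda$. These rates lie in $[1,2^{Ck}]$.

We first establish two lemmas.

**Lemma 1.** *Up to an error $\Lambda^{-1/2}$ in the projectors, $U$ equals*
$$U^\circ_v=E\oplus\mathrm{span}\{f_{\rm I}+vf_{\rm II},\ f_{j,0}\},$$
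*and $U/\sigma_s$ equals $E\oplus F_s$. Here $j$ ranges over $1,\dots,k$, and*
$$F_s=\begin{cases}\mathrm{span}\{f_{\rm I},\ f_{j,0}\}&\text{for calibration types,}\\ \mathrm{span}\{f_0,\ f_{j,s_j}\}&\text{for }s\in\{0,1\}^k,\ s\ne\theta,\\ \mathrm{span}\{f_{\rm I}+vf_{\rm II},\ f_0+f_{j,\theta_j}\}&\text{for }s=\theta.\end{cases}$$

*Proof.* Division by $\sigma_s$ preserves $E$ and rescales each $f$. Each listed spanning set has least singular value at least 1. It therefore suffices to approximate its members within $Ck^2/\Lambda$ by vectors of $W$ or $W/\sigma_s$, respectively.

For $U$ and the calibration types, rescale the vectors with a single nonzero $c_j$, $j\ge1$, and the vector with $c_0=1$, $c_j=-\theta_j$. For $s=\theta$, rescale the vectors with a single nonzero $c_j$, $j\ge0$.

For $s\ne\theta$, the coordinate along $f_{j,s_j}$ is $c_j+\mathbf 1[s_j\ne\theta_j]c_0$. The sum of these coordinates, minus the coordinate along $f_0$, is $c_0$ times the Hamming distance from $s$ to $\theta$. Hence any unit vector of these $k+1$ coordinates is attained with $\|c\|\le Ck$. The other coordinates have total norm at most $C\sqrt k\|c\|/\Lambda$. □

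**Lemma 2.** *There is a positive $N\times K$ matrix $D$ with column space $U$ whose cone contains every vector of $U$ within distance $\Lambda^{34}$ of some $\beta\sigma_s^2$.*

*Proof.* Let $b_i$ be the block indicators, let $w_0,\dots,w_k$ be an orthonormal basis of $W$, and put $\eta=\Lambda^{-9}$. Take the positive columns
$$b_i+\eta\mathbf 1-\eta^2\sum_lw_l\qquad\text{and}\qquad\eta\mathbf 1+\eta^2w_l.$$
The vector $\sum_ix_ib_i$ has coefficient $\bar x=\sum_ix_i/(1+(2k+4)(k+2)\eta)$ on each column of the second kind, and $x_i-(k+2)\eta\bar x$ on the $i$-th column of the first kind. So the columns span $E$, hence also $U$, and unit vectors of $U$ have coefficients at most $\Lambda^{19}$ in absolute value. All coefficients of $\beta\sigma_s^2$ are at least $\Lambda^{58}/2$, which exceeds $\Lambda^{34+19}$. □

In particular, (2) defines an i.i.d. model with nonnegative coefficients.

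*Proof of Theorem 1.* We pass to a Gaussian model, analyze maximum likelihood as weighted least squares, and then bound the information held in memory.

**Gaussian approximation.** The total variation distance between $\mathrm{Pois}(\mu)$ and a rounded $\mathcal N(\mu,\mu)$ variable is $O(\mu^{-1/2})$ [21, Ch. 7]. Changing the variance by a relative amount $\delta$ costs $O(\delta)$ more. In (2), $z/(\beta\sigma_s^2)=1+O(\Lambda^{-28})$, and there are at most $8^k$ entries. At total variation cost $o(1)$ we may thus assume that $y_t$ is the rounding of $\sqrt\beta\,\sigma_{s_t}\bar y_t$, where
$$\bar y_t=\sqrt\beta\,\sigma_{s_t}+\xi_t,\qquad\xi_t\sim\mathcal N(0,I+\alpha P_{s_t}).\tag{3}$$

**Part (a).** We may assume $T\ge Nk^62^k$. With high probability, all $\|\xi_t\|\le\Lambda$, and $\theta$ and every calibration type occur at least $T/2^{k+2}$ times.

The deviance of an entry, $2[y\log(y/\hat z)-y+\hat z]$, is at least $2(\sqrt y-\sqrt{\hat z})^2$. If $y$ and $\hat z$ are within relative distance $\delta\le1/2$ of $\omega$, it equals $(1+O(\delta))(y-\hat z)^2/\omega$.

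By Lemma 2, the fitted rates $\sqrt\beta\,\sigma_{s_t}(P_{s_t}\bar y_t)$ are feasible. Their total deviance is at most $2T\Lambda^2$, so a maximum likelihood fit has deviance at most $\Lambda^3$. The quadratic approximation therefore applies to both fits, with $\omega=\beta\sigma_{s_t}^2$ and $\delta=O(\Lambda^{-27})$. Its total error, including rounding, is $o(1)$. Writing $Q_s$ for the projector onto $\hat U/\sigma_s$, we obtain
$$\sum_tX_t\le3,\qquad X_t=\bar y_t^{\mathsf T}(P_{s_t}-Q_{s_t})\bar y_t.$$

Take a $\beta^{-2}$-net of the $K$-dimensional subspaces, of size at most $e^{CNk^2}$. Replace $\hat U$ by its nearest net point $U'$. Each $Q_s$ changes by at most $C\Lambda^4\beta^{-2}$, so the sum remains at most 4.

Now fix the types and a net point. For one frame put $\Delta=P_s-Q_s$ and $\mu=\sqrt\beta\sigma_s$. Since $P_s\mu=\mu$, $\mathrm{tr}\,\Delta=0$ and $\mathrm{tr}(\Delta P_s)=\|\Delta\|_F^2/2$,
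$$m_t:=\mathbb EX_t=\|\Delta\mu\|^2+\tfrac\alpha2\|\Delta\|_F^2.$$
Diagonalizing the Gaussian quadratic form gives, for $0<\lambda\le1/8$,
$$\log\mathbb Ee^{-\lambda(X_t-m_t)}\le C\lambda^2\big(\|\Delta\mu\|^2+\|\Delta\|_F^2\big)\le C\lambda^2m_t/\alpha.$$
With $\lambda$ a small constant times $\alpha$, this yields
$$\mathbb P\Big(\sum_tX_t\le4\Big)\le\exp\Big(4\lambda-\frac\lambda2\sum_tm_t\Big).$$
By a union bound over the net, with high probability $U'$ satisfies $\sum_tm_t\le CNk^2/\alpha$. Hence, for $s=\theta$ and every calibration type,
$$\|P_s-Q_s\|\le\varepsilon:=C\sqrt{Nk^62^k/T},\qquad\|(I-Q_s)\sigma_s\|\le\Lambda^{-29}.\tag{4}$$

By the second bound, each calibration vector $\sigma_s^2$ is within $2\Lambda^{-29}$ of $U'$. Taking differences shows that each block indicator, and then each unit vector of $E$, is within $\Lambda^{-26}$ of $U'$.

If $u$ is supported on rows where $\sigma_s$ is largest, then $\mathrm{dist}(u,U')\le\mathrm{dist}(u,U'/\sigma_s)$. Apply this, with (4) and Lemma 1, to $\mathrm{span}\{f_{j,0}\}$ under the basic calibration type, and to $f_{\rm I}+vf_{\rm II}$ under type $\theta$. Unit vectors in each of the three orthogonal parts of $U_v^\circ$ are thus within $2\varepsilon$ of $U'$. Lemma 1 now gives (a).

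**Part (b).** Let $(\theta,v)$ be uniform. In (3), replace $P_s$ by the projector onto $E\oplus F_s$. By Lemma 1 this costs $O(T\Lambda^{-1/2})=o(1)$ in total variation.

Call the resulting law $\mathbb P_{\theta,v}$. Define a reference law $\mathbb P_0$ by using $\mathrm{span}\{f_0,f_{j,s_j}\}$ for every $s\in\{0,1\}^k$. It does not depend on $(\theta,v)$, and it differs from $\mathbb P_{\theta,v}$ only on frames of type $\theta$.

Let $F$ be the span of all $2k+3$ vectors $f$. Under every law, condition each frame on $\|P_F\xi_t\|^2\le100k$. This event has the same probability under all the laws, at least $1-e^{-10k}$, so the cost is $o(1)$. The covariances have equal determinants. The log-likelihood ratio of a frame of type $\theta$ is therefore at most $\alpha\|P_F\xi_t\|^2/2\le1/(2k)$ in absolute value.

Cut the stream into $n=\lceil T/2^k\rceil$ consecutive batches of at most $2^k$ frames. Except with probability $4^k/k!=o(1)$, no type in $\{0,1\}^k$ occurs more than $k$ times in any batch. Fix such a sequence of types and the algorithm's randomness. Both are independent of $(\theta,v)$.

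Let $\Xi_{b,s}$ collect the $\xi_t$ of type $s$ in batch $b$. The likelihood ratio $\ell_b$ of batch $b$ is a function of $\Xi_{b,\theta}$ with values in $[1/2,2]$.

Let $\Pi$ list the memory states after each batch in each pass. It has at most $qnS$ bits and determines the output. Each event $\{\Pi=\pi\}$ is a product set over the batches, which are independent. Hence
$$\frac{\mathbb P_{\theta,v}(\Pi=\pi)}{\mathbb P_0(\Pi=\pi)}=\prod_b\mathbb E_0[\ell_b\mid\Pi=\pi].$$
Use $-\log x\le1-x+2(x-1)^2$ on $[1/2,2]$, and then Pinsker's inequality. With $I_0$ denoting mutual information under $\mathbb P_0$,
$$\mathrm{KL}(\mathbb P_0^\Pi\,\|\,\mathbb P^\Pi_{\theta,v})\le2\sum_b\mathbb E_0\big(\mathbb E_0[\ell_b\mid\Pi]-1\big)^2\le C\sum_bI_0(\Pi;\Xi_{b,\theta}).$$
The $\Xi_{b,s}$ are independent under $\mathbb P_0$, so $\sum_{b,s}I_0(\Pi;\Xi_{b,s})\le qnS$. The average total variation distance between $\mathbb P_0^\Pi$ and $\mathbb P_{\theta,v}^\Pi$ is thus $O(\sqrt{qST/4^k})$. This is at most $0.01$ if the constant in (b) is large enough.

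Finally, $U_+^\circ+U_-^\circ$ has dimension $K+1$, so it contains a unit vector $x\perp\hat U$. Write $x=x_++x_-$ with orthogonal $x_\pm\in U_\pm^\circ$. Then
$$1=\langle x,x_+\rangle+\langle x,x_-\rangle\le\sqrt2\,\max_\pm\|(I-P_{\hat U})P_{U^\circ_\pm}\|.$$
By Lemma 1, for each $\theta$ every output has error at least $2/3$ for one of the two signs $v$. Under $\mathbb P_0$ the output is independent of $v$, so it fails with probability at least $1/2$. Under the true laws, the average failure probability is at least $0.49-o(1)$. □

## Appendix B: Proofs of Theorem 2 and Propositions 1 and 2

*Proof of Proposition 1.* Distribute each count uniformly at random into $J$ parts $y^j$. These are independent Poisson variables with mean $\mu=z/J$. If $p=1$, they satisfy (1).

Otherwise define $\pi\ge p/J$ by $(1-\pi)^J=1-p$. For an observed entry, draw Bernoulli($\pi$) variables $b^1,\dots,b^J$ conditioned not to all vanish. For a missing entry set them all to zero. Unconditionally they are i.i.d. and independent of the counts.

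Put $x^j=b^jy^j/(2B)$, which has mean $s=\pi\mu/(2B)$. Its variance is at most $\pi(\mu+\mu^2)/(2B)^2\le s$. Moreover,
$$\mathbb Ee^{\pm x^j}=1+\pi\big(\exp[\mu(e^{\pm1/(2B)}-1)]-1\big).$$
For $0\le u\le1$ we have $e^u-1\le2u$ and $1-e^{-u}\ge u/2$. Applying each twice gives (1). □

By (1) and Jensen's inequality, any sum $W$ of independent entries of copies, with weights in $[0,1]$, satisfies
$$\tfrac14\mathbb EW-u\le W\le4\,\mathbb EW+u\quad\text{with probability at least }1-2e^{-u}.\tag{5}$$
A raw copy also satisfies $\mathbb EH^2(x,z)\le\sum_{i:z_i>0}\mathrm{Var}(x_i)/z_i\le N$.

We now establish three lemmas.

**Lemma 3.** *Applied to $n$ candidates, SELECT has expected loss at most $C(\min_gH^2(g,z)+n)$.*

*Proof.* Let $g$ be the best candidate and $\epsilon=H^2(g,z)$. Consider $h$ with $\Delta=\Delta(g,h)>160\epsilon$. We have $\sum\varphi_i^2g_i\le\Delta$ and $\sum\varphi_i^2z_i\le2\Delta+2\epsilon\le4\Delta$. By Cauchy–Schwarz,
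$$|\langle\varphi,z-g\rangle|\le\sqrt{10\Delta\epsilon}\le\Delta/4.$$
The test statistic thus has mean at least $\Delta/4$ and variance at most $4\Delta$, so $h$ beats $g$ with probability at most $64/\Delta$.

Consequently $r=\max\{\Delta(g,h):h\text{ beats }g\}$ has mean at most $160\epsilon+64n$. The selected $\hat g$ either beats $g$ or is beaten by it, and in both cases $\Delta(g,\hat g)\le r$. Since $H^2\le\Delta$, the triangle inequality finishes the proof. □

**Lemma 4.** *In Algorithm 1, let $n\le e^L$, and let the $s_t$ be fixed vectors of norm at most $e^L$ in a space $U$ of dimension at most $K$. Suppose each estimate's covariance has trace at most $N'=O(N)$ and norm at most $v_t$, with $\sum_tv_t=O(KLn)$. If the constants in $\lambda$ and $m$ are large enough, then*
$$\mathbb E\sum_t\min\{N,\mathrm{dist}^2(s_t,V_t)\}\le CK^3L^3(N+\sqrt{Nn}).$$

*Proof.* We may take $v_t\le N'$. By the choice of $\lambda$, both $KLN'/\lambda$ and $KN'\sum_tv_t/\lambda^2$ are as small as we wish.

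A *phase* is a stretch of frames ending with an addition to $V$ or with the end of the input. We bound the loss in a phase, show that most phases make progress, and count the phases.

Condition on the past at the start of a phase, and let $\tau$ be its last frame. For the analysis, continue the recursion beyond $\tau$ with the same $P$ and no resets. Put
$$r_t=Ps_t,\qquad\rho_t=\|r_t\|^2,\qquad\psi_t=\min(1,\eta_t\rho_t).$$

**Loss in a phase.** Condition also on all the $\eta_t$. Given a time $a$, let $b$ be the first time with $\sum_{a<t\le b}\psi_t\ge C_4KL$, where $C_4$ is a large constant. Let $\Phi$ be the time-ordered product of the matrices $I+\eta_t(Px_t^2)(Px_t^1)^{\mathsf T}$ over $a<t\le b$. Let $O$ be an orthonormal basis matrix of $PU$, and put $Z=\det(O^{\mathsf T}\Phi O)$.

Minors of $I+\eta xy^{\mathsf T}$ are affine in $xy^{\mathsf T}$, and $I+\eta_tr_tr_t^{\mathsf T}$ preserves $PU$. Cauchy–Binet and independence give
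$$\mathbb EZ=\prod_{a<t\le b}(1+\eta_t\rho_t)\ge2^{C_4KL}.$$

For the second moment use $Z^2\le\det(O^{\mathsf T}\Phi^{\mathsf T}\Phi O)$. Suppose a matrix has range projector $Q$. Multiplying it on the left by $I+\eta xy^{\mathsf T}$ multiplies its Gram determinant by
$$(1+\eta y^{\mathsf T}Qx)^2+\eta^2\|Qy\|^2\|(I-Q)x\|^2\le1+2\eta y^{\mathsf T}Qx+\eta^2\|Qy\|^2\|x\|^2.$$
At step $t$, $\mathbb E\|x\|^2\le\rho_t+N'$ and $\mathbb E\|Qy\|^2\le\rho_t+\min(Kv_t,N')$. The expected factor is at most $(1+\eta_t\rho_t)^2+\eta_t^2N'(2\rho_t+Kv_t)$. Therefore
$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le\exp\sum_{a<t\le b}\Big(\frac{2N'\psi_t}\lambda+\frac{KN'v_t}{\lambda^2}\Big)\le1.01.$$
By Chebyshev's inequality, $Z\ge\mathbb EZ/2$ with probability at least $0.96$, and then $\|\Phi\|\ge2^{C_4L-1}$.

The iterate $w_b$ is $\Phi\gamma_a$ plus a vector not involving $\gamma_a$. Given the other randomness, $\|w_b\|<20$ has probability at most $20\sqrt{nN}/\|\Phi\|$. The event $\{\tau\ge a\}$ is determined before time $a$, so $\mathbb P(\tau>b\mid\tau\ge a)\le1/2$. Cutting time into consecutive blocks $[a,b]$ gives $\mathbb E\sum_{t\le\tau}\psi_t\le CKL$.

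Now remove the conditioning on the $\eta_t$. The event $\{\tau\ge t\}$ is independent of $\psi_t$, and Jensen's inequality gives $\mathbb E\psi_t\ge\rho_t/(2\rho_t+\lambda+N')$. Hence
$$\mathbb E\sum_{t\le\tau}\min(\lambda,\rho_t)\le CKL\lambda.\tag{6}$$

**Progress.** The event $\eta_t\rho_t>4$ requires $\rho_t>4\lambda$ and $\|Px_t^0-r_t\|^2>\rho_t/4$, so it has probability at most $N'/\lambda$. By (6), it occurs during the phase with probability at most $CKLN'/\lambda\le0.1$. Let $\tau'$ be the earlier of $\tau$ and the time just before its first occurrence. Given the $\eta_t$, this is a stopping time.

Put $h_t=\langle r_t,w_{t-1}\rangle$ and write $w_t=w_{t-1}+\eta_th_tr_t+\mu_t$. The $\mu_t$ are martingale differences. For $t\le\tau'$,
$$\mathbb E\big[\|\mu_t\|^2\mid\text{past}\big]\le\eta_t^2\big[N'h_t^2+400v_t(N'+\rho_t)\big]+1/n.$$
Let $Y=\mathbb E\sum_{t\le\tau'}\eta_th_t^2$ and $\Sigma=\mathbb E\sum_{t\le\tau'}\|\mu_t\|^2$. Summing, with $\eta_t\rho_t\le4\psi_t$, gives $\Sigma\le N'Y/\lambda+2$.

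On the other hand, the expected increment of $\|w_t\|^2$ is at least $2\eta_th_t^2$, and $\|w_{\tau'}\|\le100+\|\mu_{\tau'}\|$. So $Y\le10^4+\Sigma$, and hence $\Sigma\le3$.

Thus with probability at least $1-0.1-3/25>3/4$, we have $\tau'=\tau$ and $\|\sum_{t\le\tau}\mu_t\|\le5$. Call an addition made on this event *useful*.

At a useful addition, $u=\sum_{t\le\tau}\eta_th_ts_t\in U$ satisfies $\|w_\tau-Pu\|\le5$ and $\|u\|\le20e^{3L}$. So $\mathrm{dist}(u,V)$ falls from at least 15 to at most 5. Consider the quadratic form
$$x\mapsto\mathrm{dist}^2(x,V)+e^{-6L}\|x\|^2/400$$
on $U$. No addition increases it. A useful addition more than halves its value at $u$, and therefore at least halves its determinant. The determinant stays between $e^{-CKL}$ and $2^K$. So at most $m/2$ of the $m$ additions between resets are useful.

**Number of phases.** The number of phases is at most $m+1$ plus twice the number of useless additions. The expected number of useless additions is at most a quarter of the expected number of phases. The latter is therefore at most $2(m+1)$, and (6) completes the proof. □

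**Lemma 5.** *On a stationary window of $M$ frames, let the inputs $g_t\in[0,B]^N$ of Algorithm 2 be independent of its copies, with $\mathbb E\sum_tH^2(g_t,z_t)\le R$. If $R\ge R_*(M)$, its outputs have total expected loss at most $R/2$.*

*Proof.* We follow the steps of the algorithm. Drop the zero columns of $D$ and scale the others, denoted $D_j$, to have largest entry 1. Then $a_{t,j}\le B$. Entrywise comparison gives
$$d_2(u,v)\le12H^2(u,v),\qquad d_{\Lambda\Lambda'}(u,w)\le\Lambda'd_\Lambda(u,v)+\Lambda d_{\Lambda'}(v,w).\tag{7}$$

**Centers.** Put $\epsilon_t=1+H^2(g_t,z_t)$, so that $\mathbb E\sum_t\epsilon_t\le2R$. Group the frames by $\lfloor\log_2\epsilon_t\rfloor$ and the integers $\lfloor\log_2(a_{t,j}+1/(KN))\rfloor$. There are at most $G$ groups. For $s,t$ in one group, $z_s\le2z_t+1/N$ and conversely, so (7) gives $d_8(g_s,g_t)\le C\epsilon_t$.

Call an opening a *repeat* if a center from the same group is already listed. A repeat at time $t$ has conditional probability at most $C\epsilon_tG/R$, so at most $CG$ repeats are expected. Every full list contains at least $G$ repeats. Hence at most $CG$ openings are expected.

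The conditional mean of $d_8(g_t,u_t)$ is at most $R/G$ times the probability of opening at time $t$. By (7), the quantities $e_t=d_{16}(z_t,u_t)$ therefore satisfy
$$\mathbb E\sum_te_t\le CR.\tag{8}$$
Each center has $O(L^2)$ cells, so the number $n_{\rm cell}$ of cells has mean at most $CGL^2$. Their capacities sum to at most $2M$.

**Floors.** Apply (5) with $u=CL$ to every sum $\delta\sum_ix_i/(u_{t,i}+\delta)$ in Step 2 and every entry of $X_t$ in Step 3. All these bounds hold except with probability $1/(NB)$, and the exception contributes at most $M$ to the expected loss.

Condition on the inputs and on the randomness of Steps 1–3, and assume these bounds hold. If $N\delta\ge e_t$, then $\sum_iz_{t,i}/(u_{t,i}+\delta)\le17N$, so $\delta$ passes the test. Conversely, passing the test bounds this sum by $CN$, as does $\delta\ge B$. Hence
$$N\delta_t\le2(e_t+L),\qquad\sum_i\frac{z_{t,i}}{u_{t,i}+\delta_t}\le CN.\tag{9}$$

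**Weights.** Fix a cell with center $u$, floor $\delta$ and capacity $n$. Put $A_{t,j}=1/K+\sum_{s\le t}a_{s,j}$, summing over its frames. By (5), up to absolute constant factors,
$$\omega_t\asymp u+\delta+\frac1n\Big(L+\sum_jA_{t,j}D_j\Big).$$
For $C_2$ large, some $A_{t,j}$ must double between consecutive restarts. There are thus at most $CKL$ restarts. Also $c\le\omega_t\le C_2c$ after Step 3, so $v_t=\|z_t/c\|_\infty$ satisfies
$$\sum_tv_t\le Cn\sum_j\sum_t\frac{a_{t,j}}{A_{t,j}}\le CKLn.\tag{10}$$

By (9) and (10), Lemma 4 applies to $s_t=z_t/\sqrt c$ between restarts. Over the whole cell,
$$\mathbb E\sum_t\min\{N,\mathrm{dist}^2(s_t,V_t)\}\le CK^4L^4(N+\sqrt{Nn})\le n+CK^8L^8N.\tag{11}$$

**Fit.** Let $O$ be a basis matrix of $\mathcal V$. A doubling round multiplies $\det(O^{\mathsf T}\mathrm{diag}(1/c')O)$ by at most $\exp(-\frac12\sum_{\mathcal B}\ell_i)$. Only weights below $C_3$ are doubled, and $c\ge1/N$, so always $c'\le2C_3Nc$. The sum of $\sum_{\mathcal B}\ell_i$ over all rounds is therefore at most
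$$\Gamma=2m\log(2C_3N).$$
There are at most $\Gamma$ rounds, and $\|c'-c\|_1\le C_3\Gamma$.

In the estimate for $\omega_t$, substitute $z_s\le16u+(z_s-16u)_+$ and $u\le16z_t+(u-16z_t)_+$. Together with (9), this gives $c'\le C_5z_t+\zeta_t$, where $\zeta_t\ge0$ and, over the cell,
$$\sum_t\|\zeta_t\|_1\le CNL+\sum_t\big(Ce_t+CL+C_3\Gamma\big).\tag{12}$$
Neither $C$ nor $C_5$ depends on $C_3$.

Put $\chi_t=\sum_i(\hat g_{t,i}-z_{t,i})^2/c_i'$. By Pythagoras, it is the sum of an approximation error and a noise term. The first is at most $\mathrm{dist}^2(s_t,V_t)$, because $c'\ge c$. The second has mean at most
$$\sum_i\ell_i\frac{z_{t,i}}{c_i'}\le v_t+16m+\frac{e_t}{C_3}.\tag{13}$$
Indeed, the rows in $\mathcal B$ have total leverage at most 1. On the other rows, $\ell_i/c_i'\le1/C_3$ and $z_{t,i}\le16c_i'+(z_{t,i}-16u_i)_+$.

**Output.** If $c_i'\le2C_5z_{t,i}$, the Hellinger loss of the clipped entry is at most $2C_5(\hat g_{t,i}-z_{t,i})^2/c_i'$. Otherwise $c'_i\le2\zeta_{t,i}$, and for any $\vartheta\ge1$ the loss is at most
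$$|\hat g_{t,i}-z_{t,i}|\le\vartheta(\hat g_{t,i}-z_{t,i})^2/c_i'+\zeta_{t,i}/\vartheta.$$
The raw copy has expected loss at most $N$. By Lemma 3, the output therefore has expected loss at most
$$C\,\mathbb E\big[(2C_5+\vartheta)\min(N,\chi_t)+\|\zeta_t\|_1/\vartheta+1\big].$$
Sum over all frames, using (8) and (10)–(13). The terms involving $e_t$ contribute at most
$$CR\big[(2C_5+\vartheta)/C_3+1/\vartheta\big].$$
Choosing first $\vartheta$ and then $C_3$ large makes this at most $R/4$. The other terms total at most
$$CKL^2M+CK^8L^8N\,\mathbb En_{\rm cell}\le R_*(M)/4,$$
provided the constant in $R_*$ is large enough. □

*Proof of Theorem 2.* On a stationary window of length $M$, raw copies have expected loss at most $NM$. By induction with Lemma 5, the last layer has expected loss at most $R_*(M)$.

A stationary interval $I$ is a disjoint union of $O(L)$ of the windows used by the tracker. By Lemma 3, the final selection has expected loss at most
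$$C\sum_{\text{windows}}R_*(M)+CL|I|\le CKL^2|I|+N(CL)^{K+12}.$$
Returning to the original scale multiplies this by $\kappa\le CL\nu$.

There are $O(L)$ parallel runs with $O(L)$ layers each. A layer keeps at most $2G$ centers, with $O(L)$ unfinished cells per center and $O(Nm)$ numbers per cell. Per frame it spends $O(NG)$ operations on Step 1 and $O(Nm^2\Gamma)$ on the other steps. These bounds hold for every input and give the stated complexity. □

*Proof of Proposition 2.* Put $r=\lfloor1/p\rfloor$. Let $b=1$ if $p=1$, and $b=B$ otherwise. Take $K$ disjoint groups of $r$ rows. In each frame, give each group a common rate, independently equal to $0$ or $b$ with equal probability. Set all other rates to zero. The sequence is stationary.

For one group in one frame, the two observation laws have overlap at least $1/4$. If $p=1$, a zero count has probability at least $e^{-1}$ under both. If $p\le1/2$, all $r$ entries are missing with probability $(1-p)^r\ge1/4$. The Bayes loss is thus at least $rb/C$ per group and frame, and $KTrb/C$ in total. Exchanging rows and frames gives $KNrb/C$. □

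## References

[1] L. Wang and Y. Chi, "Stochastic approximation and memory-limited subspace tracking for Poisson streaming data," *IEEE Trans. Signal Process.*, 2018.

[2] E. Oja, "Simplified neuron model as a principal component analyzer," *J. Math. Biol.*, 1982.

[3] I. Mitliagkas, C. Caramanis, and P. Jain, "Memory limited, streaming PCA," in *NIPS*, 2013.

[4] E. Price and Z. Xun, "Spectral guarantees for adversarial streaming PCA," arXiv:2408.10332, 2024.

[5] G. Buzaglo, D. Garber, E. Hazan, and O. Shamir, "Nearly optimal online PCA with linear memory," arXiv:2612.21107, 2026.

[6] Y. Cao and Y. Xie, "Poisson matrix recovery and completion," *IEEE Trans. Signal Process.*, 2016.

[7] A. Soni and J. Haupt, "Estimation error guarantees for Poisson denoising with sparse and structured dictionary models," in *ISIT*, 2014.

[8] A. D. McRae and M. A. Davenport, "Low-rank matrix completion and denoising under Poisson noise," arXiv:1907.05325, 2019.

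[9] A. Jain and A. Orlitsky, "Linear-sample learning of low-rank distributions," in *NeurIPS*, 2020.

[10] H. C. Lie and A. Munteanu, "Data subsampling for Poisson regression with $p$th-root-link," in *NeurIPS*, 2024.

[11] O. Shamir, "Fundamental limits of online and distributed algorithms for statistical learning and estimation," in *NIPS*, 2014.

[12] Y. Dagan and O. Shamir, "Detecting correlations with little memory and communication," in *COLT*, 2018.

[13] S. Garg, J. Hastings, C. Pabbaraju, and V. Sharan, "A unified approach to memory-sample tradeoffs for detecting planted structures," arXiv:2603.00770, 2026.

[14] A. Neufeld, A. Dharamshi, L. L. Gao, and D. Witten, "Data thinning for convolution-closed distributions," *J. Mach. Learn. Res.*, 2024.

[15] L. Birgé, "Model selection via testing: an alternative to (penalized) maximum likelihood estimators," *Ann. Inst. H. Poincaré Probab. Statist.*, 2006.

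[16] C. Boutsidis, D. Garber, Z. Karnin, and E. Liberty, "Online principal components analysis," in *SODA*, 2015.

[17] D. Zhang and L. Balzano, "Global convergence of a Grassmannian gradient descent algorithm for subspace estimation," in *AISTATS*, 2016.

[18] A. Meyerson, "Online facility location," in *FOCS*, 2001.

[19] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," in *ITCS*, 2015.

[20] A. Daniely, A. Gonen, and S. Shalev-Shwartz, "Strongly adaptive online learning," in *ICML*, 2015.

[21] L. H. Y. Chen, L. Goldstein, and Q.-M. Shao, *Normal Approximation by Stein's Method*. Springer, 2011.
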